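\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Robust optimal solutions in interval linear programming with random costs: a nearly dimension-free existence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point is a robust optimal solution of an interval linear program if, however the costs and the matrix vary in their intervals, some admissible right-hand side makes it optimal. We determine how much uncertainty a given tolerance in the right-hand side can absorb. Consider a feasible problem in the equality form with tolerance $\tau$, scaled so that the matrix entries and the $\ell_1$-norms of admissible points are at most one. Let the nominal costs be independent with $(1/\sigma)$-Lipschitz log-densities, for instance arbitrary numbers plus Laplace noise. Then, with any prescribed probability below one, a robust optimal solution exists for cost radii of order $\sigma\tau^{3/2}$ and matrix radii of order $\sigma\tau^{5/2}/(\|c\|_\infty+\sigma)$, up to a factor $(\log(1/\tau)+\log\log m)^2$, where $m$ is the number of equations. A randomized algorithm finds it by solving polynomially many linear programs. Both exponents are optimal. For any feasible problem in the equality form with an exact matrix and positive costs under multiplicative noise, we show that deleting entries worth a fixed small fraction of the optimal value leaves a solution that is optimal, for its own right-hand side, under all relative cost errors of order $\sigma/\log^2m$.
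\end{abstract}

\section{Introduction}

Interval linear programming studies linear programs whose coefficients are known only up to independent interval bounds \cite{Hla2012a}. Asking a point to be optimal for all realizations is very restrictive, and recognizing such a point is co-NP-hard already when only the costs vary \cite{Hla2012b}. This led to weaker notions, in which some of the parameters are quantified existentially \cite{LiLiu2015,LuoLi2014,RadHla2019}. The results on these notions are mostly tests for a given point.

Hlad\'{\i}k \cite{Hla2016} proposed to regard the costs and the matrix as uncertain, and the intervals on the right-hand side as a reserve that may be spent to keep a solution optimal. He gave an exponential test for this property, a cheap sufficient condition, and a heuristic that produces a candidate. The heuristic carries no guarantee, and in his experiments its verified success rate fell to zero as the dimension grew. Two basic questions were thus left unanswered: when does a robust optimal solution exist, and can one be found efficiently?

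Stability of optimal solutions under random data is a theme of smoothed analysis. Spielman and Teng \cite{SpiTen2003} bounded the distance of an optimal basis from degeneracy when all data carry Gaussian noise. Beier and V\"ocking \cite{BeiVoc2006} bounded the gap between the two best solutions of a binary problem, and Friedlander \cite{Fri2026} recently bounded the maximum-norm stability radius of the optimal vertex of a $0/1$ polytope. These results make no use of a tolerance in the constraints, and their guarantees deteriorate polynomially with the dimension in general. Stability under relative changes of the costs is also the hypothesis of Bilu and Linial \cite{BilLin2012}, and closeness to a stable instance serves as a hypothesis in \cite{LanRed2021}.

We show that tolerance removes the dependence on the dimension almost entirely. Under the normalization and the noise model stated below, a tolerance $\tau$ absorbs cost radii of order $\tau^{3/2}$ and matrix radii of order $\tau^{5/2}$, up to a factor that is polylogarithmic in $1/\tau$ and in $\log m$ (Theorem~\ref{thmMain}). The matrix and the right-hand side are not random and may be arbitrarily degenerate or ill-conditioned. Neither exponent can be improved (Theorem~\ref{thmSharp}). For an exact matrix and positive costs with multiplicative noise, no normalization is needed: an optimal basic solution becomes stable in the sense of Bilu and Linial once a small part of it is deleted and the right-hand side is adjusted (Theorem~\ref{thmRel}). The algorithms are of Monte Carlo type and do not certify their output. The constants are far too small for direct numerical use.

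The proofs rest on the observation from \cite{Hla2016} that setting entries of a solution to zero can only help its optimality. We choose these entries at random, guided by the reduced costs of randomly perturbed problems. Several tools come from the geometry of Banach spaces. Passing from random signs to all signs on a subset of coordinates is in the spirit of Elton's theorem \cite{Elt1983}. Repeated random halving, analysed by the contraction principle, follows Talagrand \cite{Tal1990}, and sparsification by sampling is Maurey's argument \cite{Pis1981}. Log-Lipschitz noise was used for linear programs by Dadush and Huiberts \cite{DadHui2020}.

\paragraph*{Notation.}
An interval matrix with midpoint $A^c$ and radius $A^\Delta\geq0$ is the set $\iv{A}=\{A;\,|A-A^c|\leq A^\Delta\}$, and interval vectors are written likewise. We denote by $e$ the all-one vector and by $e_j$ the $j$th unit vector. The positive and negative parts of a vector $d$ are $d^+,d^-\geq0$. For an index set $U$ we put $d(U):=\sum_{j\in U}d_j$. A \emph{random sign vector on $U$} has independent uniform entries $\pm1$ on $U$ and zeros elsewhere.

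A real random variable is \emph{$\sigma$-smooth} if it has a finite mean and a positive density $f$ with
$$
|\ln f(u)-\ln f(u')|\leq|u-u'|/\sigma\quad\mbox{for all }u,u'\in\R.
$$
The basic example is the Laplace density $\frac1{2\sigma}\exp(-|u-\beta|/\sigma)$, with scale $\sigma$ and an arbitrary mean $\beta$.

\paragraph*{Problem formulation.}
We work with the linear program
\begin{align}\label{lp}
\min c^Tx\st Ax=b,\ x\geq0,
\end{align}
where $A\in\R^{m\times n}$. Following \cite{Hla2016}, a point $x^*$ is \emph{robust optimal} if for all $A\in\iv{A}$ and $c\in\iv{c}$ there is $b\in\iv{b}$ for which $x^*$ solves \eqref{lp}. A point $x^*\geq0$ with support $S$ is robust optimal if and only if all $A\in\iv{A}$ and $c\in\iv{c}$ satisfy
\begin{align}
&Ax^*\in\iv{b},\label{feas}\\
&c^Td\geq0\ \mbox{ whenever } Ad=0 \mbox{ and } d_j\geq0 \mbox{ for all } j\notin S.\label{opt}
\end{align}

We say that $A^c$ and $\iv{b}$ are \emph{normalized with tolerance $\tau$} if $b^\Delta=\tau e$, all entries of $A^c$ lie in $[-1,1]$, the system $A^cx=b^c$, $x\geq0$ is feasible, and every $x\geq0$ with $A^cx\in\iv{b}$ satisfies $e^Tx\leq1$. Any problem with $b^\Delta>0$ and a nonempty bounded midpoint feasible set can be scaled to this form, with
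\begin{align}\label{tau}
\tau=\min_i\frac{b^\Delta_i}{R\,\max_j|A^c_{ij}|},\qquad R:=\max\{e^Tx;\ A^cx\in\iv{b},\ x\geq0\}.
\end{align}

Nothing can be guaranteed for all cost vectors. Indeed, the problem with the constraint $x_1+x_2=b$, $b\in[\frac12,1]$, has no robust optimal solution if $c^c=(1,1)^T$ and $c^\Delta>0$. We therefore ask:
\begin{quote}
If the entries of $c^c$ are independent and $\sigma$-smooth, how large can $c^\Delta$ and $A^\Delta$ be so that a robust optimal solution is likely to exist, whatever the normalized constraints are?
\end{quote}

\section{Enforcing robust optimality}\label{sPrune}

Throughout this section, $\cR\subseteq\R^n$ is a nonempty convex polyhedral set. Later it will consist of reduced cost vectors $c-A^Ty$. Further, $z\in\R^n$ is a candidate solution with $z\geq0$, $e^Tz\leq1$ and support $J$. For $S\subseteq\{1,\dots,n\}$ put
$$
\psi(d):=\sup_{r\in\cR}r^Td,\qquad
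\cK_S:=\{d\in\R^n;\ \psi(d)<\infty,\ d_j\geq0\mbox{ for all }j\notin S\}.
$$
We say that $S$ has \emph{margin} $\mu$ if $\psi(d)\geq\mu\,e^Td^-$ for all $d\in\cK_S$. Our aim is to find a set $S\subseteq J$ with a large margin and with $z(J\setminus S)$ small.

\subsection{Sufficient condition}

A margin protects against changes in the costs and in the matrix simultaneously.

\begin{proposition}\label{propSuf}
Let $\rho,M>0$ and $\cR=\{c^c-2\rho e-(A^c)^Ty;\ \|y\|_1\leq M\}$. Suppose that $c^\Delta_j\leq\rho$ and $A^\Delta_{ij}\leq\rho/M$ for all $i,j$. If $S$ has margin $4\rho$, then \eqref{opt} holds for all $A\in\iv{A}$ and $c\in\iv{c}$.
\end{proposition}

\begin{proof}
Here $\psi(d)=(c^c)^Td-2\rho e^Td+M\|A^cd\|_\infty$. Let $d$ be as in \eqref{opt}. From $Ad=0$ we get $M\|A^cd\|_\infty\leq\rho\|d\|_1$, whence
$$
c^Td\geq(c^c)^Td-\rho\|d\|_1\geq\psi(d)+2\rho e^Td-2\rho\|d\|_1=\psi(d)-4\rho\,e^Td^-\geq0.\qedhere
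$$
\end{proof}

\subsection{Random index sets}

For a perturbation $\xi\in\R^n$ of the costs, define the \emph{regret} of $z$ by the linear program
$$
\Phi(\xi):=\min\{z^Tr;\ r\in\cR+\xi,\ r\geq0\},
$$
with $\Phi(\xi)=\infty$ if it is infeasible. Otherwise let $r(\xi)$ be a minimizer, chosen by a fixed rule. Since $r(\xi)-\xi\in\cR$ and $r(\xi)\geq0$, we have
\begin{align}\label{basic}
-\xi^Td\leq\psi(d)+r(\xi)^Td^-\quad\mbox{for all }d\in\cK_J.
\end{align}
If $\Phi(0)=0$, then $r(0)$ vanishes on $J$, and \eqref{basic} shows that $\psi\geq0$ on $\cK_J$.

We need two classical facts about a random sign vector $s$ on a finite set $U$.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{Bon1970,ODo2014}. For $L\geq1$, let $Tf(s)$ be the mean of $f(s')$, where $s'$ arises from $s$ by flipping each sign independently with probability $\frac12(1-1/L)$. Then $\|Tf\|_{1+L}\leq\|f\|_{1+1/L}$ for every real function $f$, where $\|f\|_p:=(\E|f(s)|^p)^{1/p}$.
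\item \emph{Contraction} \cite[Thm.~11.6]{BouLug2013}. If $\cD\subseteq\R^U$ is bounded and the functions $\varphi_j$ are $1$-Lipschitz with $\varphi_j(0)=0$, then $\E\sup_{d\in\cD}\sum_js_j\varphi_j(d_j)\leq\E\sup_{d\in\cD}\sum_js_jd_j$.
\end{itemize}
The next result says that a random index set captures about its expected share of $d^-$, for all directions $d$ at once. The error is governed by the \emph{mean} reduced costs.

\begin{proposition}\label{propSub}
Suppose that $\Phi(0)=0$. Let $h>0$, $\gamma\in(0,1)$, $L\geq1$ and $N:=2^L\geq|J|$. Let $s$ be a random sign vector on $U\subseteq\{1,\dots,n\}$, with $\Phi(hs)$ always finite. Let $\lambda\in\R^n$ be positive on $J$, zero elsewhere, and such that
\begin{align}\label{lam}
\E\,r_j(hs)\leq\lambda_j,\qquad\max_s r_j(hs)\leq N\lambda_j\qquad\mbox{for all }j\in J.
\end{align}
Let $V$ contain each $j\in U$ independently with probability $p_j$. Then, with probability at least $1-\gamma$,
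$$
\sum_{j\in U}p_jd_j^--d^-(V)\leq\frac{5L}{\gamma h}\bigl(\psi(d)+\lambda^Td^-\bigr)\quad\mbox{for all }d\in\cK_J.
$$
\end{proposition}

\begin{proof}
The claim is trivial for $J=\emptyset$. For $j\in J$ put $f_j(s):=r_j(hs)/\lambda_j$. By \eqref{lam}, $\E f_j^{1+1/L}\leq N^{1/L}=2$, so hypercontractivity gives $\|Tf_j\|_{1+L}\leq2$. Hence $F:=\max_{j\in J}Tf_j$ satisfies
$$
\E F\leq\Bigl(\sum_{j\in J}\E(Tf_j)^{1+L}\Bigr)^{1/(1+L)}\leq2|J|^{1/(1+L)}\leq4.
$$
Now take \eqref{basic} with $\xi=hs$ and apply $T$ to both sides, for a fixed $d$. The operator $T$ preserves inequalities and maps $s_j$ to $s_j/L$. Thus
$$
-\frac hL\,s^Td\leq\psi(d)+F(s)\,\lambda^Td^-\quad\mbox{for all $s$ and all }d\in\cK_J.
$$
On the set $\cD:=\{d\in\cK_J;\ \psi(d)+\lambda^Td^-\leq1\}$ the right-hand side is at most $1+F(s)$, because $\psi\geq0$. So the projection of $\cD$ to $\R^U$ is bounded and, by the symmetry of $s$,
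\begin{align}\label{width}
\E\sup_{d\in\cD}s^Td\leq5L/h.
\end{align}

Let $\iota_j$ be the indicator of $j\in V$, and put $Z:=\sup_{d\in\cD}\sum_{j\in U}(p_j-\iota_j)d_j^-$. Since $0\in\cD$, we have $Z\geq0$. Let $\iota'$ be an independent copy of $\iota$. Jensen's inequality and the symmetry of $\iota'_j-\iota_j$ give
$$
\E Z\leq\E\sup_{d\in\cD}\sum_{j\in U}(\iota_j'-\iota_j)d_j^-
=\E\sup_{d\in\cD}\sum_{j\in U}s_j|\iota_j'-\iota_j|\,d_j^-\leq\frac{5L}h.
$$
The last step is contraction with $\varphi_j(u)=|\iota_j'-\iota_j|\,u^-$, followed by \eqref{width}. By Markov's inequality, $Z\leq5L/(\gamma h)$ with probability at least $1-\gamma$. The claim follows by positive homogeneity; note that $\psi(d)+\lambda^Td^-=0$ forces $d^-=0$.
\end{proof}

\subsection{Pruning a candidate}\label{ssAlg}

Let $\sigma>0$, $\gamma,\delta\in(0,\frac12]$ and an integer $k\geq\max\{|J|,1\}$ be given. Put
$$
\ell:=\Bigl\lceil\log_2\frac1{\gamma\delta}\Bigr\rceil,\quad
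L:=2\Bigl\lceil\log_2\frac{10^5k}{\gamma^5\delta^2}\Bigr\rceil,\quad
N:=2^L,\quad
t:=\frac{\gamma^2\delta\sigma}{200L},\quad
B:=\frac{2\sigma}\gamma.
$$
Since $L\geq16$, we have $N/L^2\geq\sqrt N\geq10^5k/(\gamma^5\delta^2)$, and therefore
\begin{align}\label{floor}
kB/N\leq t^2/\sigma.
\end{align}
The \emph{pruning procedure} is as follows. Each random choice uses fresh randomness.
\begin{enumerate}
\item Put $U_0:=\{1,\dots,n\}$. For $i=0,\dots,\ell-1$:
\begin{enumerate}[(a)]
\item Put $h_i:=2^{i/2}t$, and compute $r(h_is)$ for $N^3$ random sign vectors $s$ on $U_i$. For $j\in J$, let $\lambda^i_j$ be the average of the values $r_j(h_is)$ plus $B/(Nz_j)$. For $j\notin J$, put $\lambda^i_j:=0$.
\item Let $U_{i+1}$ contain each $j\in U_i$ independently with probability $\frac12$.
\end{enumerate}
\item Let $\bar\lambda$ be the convex combination of $\lambda^0,\dots,\lambda^{\ell-1}$ with weights proportional to $2^{i/4}$. Let $V$ contain each $j\in U_0$ independently with probability
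$$
p_j:=\min\Bigl\{1,\ \frac{5L}{\gamma t}\bigl(\lambda_j^0+\bar\lambda_j\bigr)\Bigr\}.
$$
\item Return $S:=J\setminus(U_\ell\cup V)$.
\end{enumerate}
The procedure solves $\ell N^3$ linear programs, a number polynomial in $k$, $1/\gamma$ and $1/\delta$. The two deleted sets have different roles. Deleting $U_\ell$ yields a margin up to the error term $\bar\lambda^Td^-$, and deleting $V$ removes this term.

\begin{proposition}\label{propPrune}
Let the pair $(\cR,z)$ be random, with $|J|\leq k$ always. Put $\Phi^*:=\sup\{\Phi(\xi);\ \|\xi\|_\infty\leq\sigma/2\}$, and suppose that
\begin{enumerate}[\rm(H1)]
\item $\Phi(0)=0$;
\item $\E\,\Phi^*\leq2\sigma$;
\item $\E\,\Phi(\xi)\leq10t^2/\sigma$ for every random $\xi$, independent of $(\cR,z)$, whose entries are independent and satisfy $\E\xi_j=0$, $\E\xi_j^2=t^2$ and $|\xi_j|\leq\sigma/2$.
\end{enumerate}
Then, with probability at least $1-11\gamma$, we have $z(J\setminus S)\leq\delta$ and $S$ has margin
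\begin{align}\label{mu}
\mu:=\frac{\gamma^{7/2}\,\sigma\,\delta^{3/2}}{4\cdot10^4\,L^2}.
\end{align}
\end{proposition}

\begin{proof}
\emph{The deleted mass.} The set $U_i$ contains each index independently with probability $2^{-i}$, and $h_i\leq t/\sqrt{\gamma\delta}\leq\sigma/2$ for $i<\ell$. So each vector $h_is$ of Step~1(a), with $U_i$ regarded as random, is admissible in (H3). Together with \eqref{floor}, this gives $\E\,z^T\lambda^i\leq11t^2/\sigma$. Hence
$$
\E\,z(U_\ell\cup V)\leq2^{-\ell}+\frac{5L}{\gamma t}\cdot\frac{22t^2}\sigma\leq2\gamma\delta,
$$
and $z(J\setminus S)>\delta$ has probability at most $2\gamma$.

\emph{The estimates $\lambda^i$.} By (H2), $\Phi^*>B$ has probability at most $\gamma$. Fix a pair $(\cR,z)$ with $\Phi^*\leq B$. Then $0\leq r_j(h_is)\leq B/z_j\leq N\lambda_j^i$ for all $j\in J$ and all $s$. Given $U_i$, Hoeffding's inequality shows that $\lambda_j^i<\E_s\,r_j(h_is)$ has probability at most $\exp(-2N)$. Since $k\ell\leq N$ and $N\exp(-2N)\leq1/N\leq\gamma$, all triples $(U_i,h_i,\lambda^i)$ satisfy \eqref{lam} except with probability $\gamma$.

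\emph{The set $U_\ell$.} Put $\gamma_i:=2^{(i-\ell)/4}\gamma$, so that $\sum_{i<\ell}\gamma_i\leq6\gamma$. Conditionally on $U_i$ and $\lambda^i$, apply Proposition~\ref{propSub} to the subset $U_{i+1}$ of $U_i$, with failure probability $\gamma_i$. After multiplication by $2^{i+1}$, it says that all $d\in\cK_J$ satisfy
$$
2^id^-(U_i)-2^{i+1}d^-(U_{i+1})\leq\omega_i\bigl(\psi(d)+(\lambda^i)^Td^-\bigr),\qquad
\omega_i:=\frac{10L}{\gamma t}\,2^{(\ell+i)/4}.
$$
We sum these inequalities. If $d\in\cK_S$, then $d^-(U_\ell)=0$, and we obtain
\begin{align}\label{first}
e^Td^-\leq W\bigl(\psi(d)+\bar\lambda^Td^-\bigr),\qquad
W:=\sum_{i<\ell}\omega_i\leq\frac{60L\,2^{\ell/2}}{\gamma t}.
\end{align}

\emph{The set $V$.} Conditionally on Step~1, apply Proposition~\ref{propSub} to the subset $V$ of $U_0$, with $h=t$, $\lambda=\lambda^0$ and failure probability $\gamma$. If $d\in\cK_S$, then $d^-$ vanishes on $V$, and in particular wherever $p_j=1$. So the inequality of the proposition reads
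$$
\frac{5L}{\gamma t}(\lambda^0+\bar\lambda)^Td^-\leq\frac{5L}{\gamma t}\bigl(\psi(d)+(\lambda^0)^Td^-\bigr),
$$
that is, $\bar\lambda^Td^-\leq\psi(d)$. By \eqref{first}, $S$ has margin $1/(2W)$, which is at least $\mu$ because $2^\ell\leq2/(\gamma\delta)$. The failure probabilities add up to at most $(2+1+1+6+1)\gamma$.
\end{proof}

\subsection{Random costs}

Hypothesis (H3) asks that noise of size $t$ cause an expected regret of order $t^2$ only. We will derive it from the following statement, which is the only place where the existence proofs use the distribution of the costs.

\begin{proposition}\label{propNoise}
Let $G\colon\R^n\to\R$ be nondecreasing in each variable, with $G(u+\theta e)\leq G(u)+\theta$ for all $u$ and all $\theta\geq0$. Let $X_1,\dots,X_n,\zeta_1,\dots,\zeta_n$ be independent, let each $X_j$ be $\sigma$-smooth, and let $|\zeta_j|\leq\sigma$. If $a\in[0,\sigma/2]$ satisfies $a\geq2(\E\zeta_j^2/\sigma-\E\zeta_j)$ for all $j$, then
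$$
\E\,G(X)-\E\,G(X+\zeta)\leq a.
$$
\end{proposition}

\begin{proof}
The function $G$ is $1$-Lipschitz in the maximum norm, so the means exist. Let $F$ and $f$ be the distribution function and the density of $X_j$. For $|w|\leq\sigma$, smoothness gives
$$
|F(u+w)-F(u)-wf(u)|\leq f(u)\int_0^{|w|}\bigl(\exp(\theta/\sigma)-1\bigr)\,d\theta\leq f(u)\,w^2/\sigma.
$$
Using this with $w=-\zeta_j$ and then with $w=a$, we get
$$
\Pr(X_j+\zeta_j\leq u)=\E F(u-\zeta_j)\leq F(u)+f(u)\,a/2\leq F(u+a)=\Pr(X_j-a\leq u).
$$
Thus $X_j+\zeta_j$ stochastically dominates $X_j-a$. By independence and monotonicity, $\E\,G(X+\zeta)\geq\E\,G(X-ae)\geq\E\,G(X)-a$.
\end{proof}

\section{Existence of robust solutions}

In the existence theorems, probabilities refer jointly to the costs and to the random choices of the algorithm.

\subsection{Finding a robust solution}

For $\tau\leq\frac13$, put
$$
\Gamma:=\|c^c\|_\infty+\sigma,\qquad\Lambda:=\ln\frac1\tau+\ln\ln(m+2).
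$$

\begin{theorem}\label{thmMain}
For every $\eps\in(0,\frac12]$ there is $\kappa>0$, depending on $\eps$ only, with the following property. Let $A^c$ and $\iv{b}$ be normalized with tolerance $\tau\in(0,\frac13]$, and let the entries of $c^c$ be independent and $\sigma$-smooth. A randomized algorithm, which solves a number of linear programs polynomial in $1/\tau$, $1/\eps$ and $\log m$, returns a point $x^*$ such that the following holds with probability at least $1-\eps$. The point $x^*$ is robust optimal whenever
$$
c_j^\Delta\leq\kappa\,\frac{\sigma\,\tau^{3/2}}{\Lambda^2},\qquad
A_{ij}^\Delta\leq\kappa\,\frac{\sigma\,\tau^{5/2}}{\Gamma\Lambda^2}\qquad\mbox{for all }i,j,
$$
and $(c^c)^Tx^*$ exceeds the optimal value of the midpoint problem by at most $\tau\Gamma$.
\end{theorem}

\begin{proof}
Put $\gamma:=\eps/12$, $\delta:=\tau/4$ and $k:=\lceil32\tau^{-2}\ln(2(m+1)/\gamma)\rceil$. Take $\mu$ from \eqref{mu}, and put $\rho:=\mu/4$ and $M:=8\Gamma/\tau$. The number $\rho$ is not random, and $\rho\leq\sigma\tau/16$. The ratio $L/\Lambda$ is bounded in terms of $\eps$. So it suffices to prove robust optimality for $c^\Delta_j\leq\rho$ and $A^\Delta_{ij}\leq\rho/M$.

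\emph{The algorithm.} Put $\hat c:=c^c-2\rho e$ and
\begin{align}\label{cand}
v(g):=\min\{g^Tx;\ \|A^cx-b^c\|_\infty\leq\tau/4,\ x\geq0\}.
\end{align}
Let $\hat x$ be a minimizer for $g=\hat c$. This is essentially the candidate of \cite{Hla2016}, computed with a quarter of the tolerance. Let $z$ be the average of $k$ independent random vectors, each equal to $e_j$ with probability $\hat x_j$ and to $0$ with probability $1-e^T\hat x$. Then $\E(z\mid c^c)=\hat x$, $e^Tz\leq1$ and $|J|\leq k$. Run the pruning procedure on $z$ and
$$
\cR:=\{\hat c-(A^c)^Ty;\ \|y\|_1\leq M\}.
$$
Return the vector $x^*$ that agrees with $z$ on $S$ and vanishes elsewhere.

\emph{Dual solutions.} Let $\|\xi\|_\infty\leq\sigma/2$ and $g:=\hat c+\xi$, so that $\|g\|_\infty\leq\Gamma$. By duality for \eqref{cand}, there is $y$, chosen as a function of $g$ alone, with
$$
(A^c)^Ty\leq g,\qquad(b^c)^Ty-\frac\tau4\|y\|_1=v(g).
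$$
Let $x^0$ be an optimal solution of the midpoint problem. Then $(b^c)^Ty=y^TA^cx^0\leq g^Tx^0\leq\Gamma$ and $v(g)\geq-\Gamma$, whence $\|y\|_1\leq M$. So $\hat r(\xi):=g-(A^c)^Ty$ is feasible in the definition of $\Phi(\xi)$. As $y^TA^c\hat x\geq v(g)$, we also have
\begin{align}\label{gap}
\hat x^T\hat r(\xi)\leq v(\hat c)+\xi^T\hat x-v(\hat c+\xi).
\end{align}

\emph{The hypotheses of Proposition~\ref{propPrune}.} The function $v$ is nondecreasing, and $v(g+\theta e)\leq v(g)+\theta$ for $\theta\geq0$ by the normalization. From \eqref{gap} we get $\hat x^T\hat r(0)=0$. Since $J$ lies in the support of $\hat x$, this proves (H1).

Next, put $\xi^0:=-\frac\sigma2e$. If $\|\xi\|_\infty\leq\sigma/2$, then $\hat r(\xi^0)+\xi-\xi^0$ is feasible for $\Phi(\xi)$. Hence $\Phi^*\leq z^T\hat r(\xi^0)+\sigma$. By \eqref{gap}, $\E\,z^T\hat r(\xi^0)=\E\,\hat x^T\hat r(\xi^0)\leq\sigma/2$, which proves (H2).

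Finally, let $\xi$ be as in (H3). We may take it independent of $(c^c,z)$. The entries of $\hat c$ are independent and $\sigma$-smooth, so \eqref{gap} and Proposition~\ref{propNoise} yield
$$
\E\,\Phi(\xi)\leq\E\,\hat x^T\hat r(\xi)\leq\E\,v(\hat c)-\E\,v(\hat c+\xi)\leq2t^2/\sigma.
$$

\emph{Robustness.} With probability at least $1-11\gamma$, the set $S$ has margin $4\rho$ and $\|z-x^*\|_1\leq\tau/4$. Then \eqref{opt} holds by Proposition~\ref{propSuf}. By Hoeffding's inequality,
$$
\|A^c(z-\hat x)\|_\infty\leq\tau/4,\qquad|(c^c)^T(z-\hat x)|\leq\tau\Gamma/4,
$$
except with probability $2(m+1)\exp(-k\tau^2/32)\leq\gamma$. On the intersection of these events, $\|A^cx^*-b^c\|_\infty\leq3\tau/4$. Moreover, $\|(A-A^c)x^*\|_\infty\leq\rho/M\leq\tau/4$ for all $A\in\iv{A}$, so \eqref{feas} holds as well. As for the cost,
$$
(c^c)^Tx^*\leq(c^c)^T\hat x+\frac{\tau\Gamma}2\leq\hat c^Tx^0+2\rho+\frac{\tau\Gamma}2\leq(c^c)^Tx^0+\tau\Gamma.\qedhere
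$$
\end{proof}

Gaussian noise is covered at a small price. Continue the logarithm of the standard normal density linearly outside $[-K,K]$, where $K:=\sqrt{2\ln(n/\eps)}$, and renormalize. The result is $(1/K)$-smooth and within total variation distance $\eps/n$ of the normal law. Hence, for independent Gaussian costs with standard deviation $\sigma$, the theorem holds with $\sigma/K$ in place of $\sigma$ and with failure probability $2\eps$.

\subsection{Optimality of the exponents}

The following bounds apply to all robust optimal solutions, however they are found. In the instances below $\Lambda=O(\ln(1/\tau))$, so they match Theorem~\ref{thmMain} up to powers of $\ln(1/\tau)$.

\begin{theorem}\label{thmSharp}
There is an absolute constant $C$ with the following property. For every $\tau\in(0,\frac1{128}]$ there are data $A^c,\iv{b}$, normalized with tolerance $\tau$ and with $m,n\leq1/\tau$, such that the following holds. Let the entries of $c^c$ be independent Laplace variables with scale $\sigma$ and mean $\beta\geq\sigma$. Then, with probability tending to $1$ as $\tau\to0$, uniformly in $\sigma$ and $\beta$, no robust optimal solution exists in either of these cases:
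\begin{enumerate}[\rm(i)]
\item $c^\Delta_j\geq C\sigma\tau^{3/2}\ln^2(1/\tau)$ for all $j$, even if $A^\Delta=0$;
\item $A^\Delta_{ij}\geq C\sigma\tau^{5/2}\ln^3(1/\tau)/\Gamma$ for all $i,j$, even if $c^\Delta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q$ be the power of two with $1/(64\tau)<q\leq1/(32\tau)$, and put $\eta:=1/\ln q<1$. Let $H$ be the Sylvester--Hadamard matrix of order $q$. It is symmetric, its entries are $\pm1$, its first row is $e^T$, and $Q:=H/\sqrt q$ is orthogonal. For $x=(u,u',w,w')\in\R^{4q}$, $x\geq0$, consider the equations
\begin{align}\label{inst}
H(u+u')=He,\qquad w-\eta Q(u-u')=e,\qquad w+w'=2e,
\end{align}
each with tolerance $4q\tau\leq\frac18$. The point $(e/2,e/2,e,e)$ satisfies them exactly. Every $x\geq0$ that satisfies them within the tolerance has $e^Tx\leq(q+\frac18)+(2+\frac18)q\leq4q$. So the data become normalized with tolerance $\tau$ when $\iv{b}$ is divided by $4q$. This merely rescales the solutions, and we work with \eqref{inst}.

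Split $c^c=(c_u,c_{u'},c_w,c_{w'})$ accordingly, and put
$$
f:=c_u-c_{u'},\qquad g:=c_w-c_{w'},\qquad\pi:=f+2\eta Qg,\qquad s:=-\sgn(\pi).
$$
Almost surely, $\pi$ has no zero entry. We claim that, with probability tending to $1$,
\begin{align}\label{events}
\eta\|Qs\|_\infty\leq\frac12,\qquad
\min_j|\pi_j|\leq\frac{\sigma\ln q}q,\qquad
e^Tc_{w'}\geq\frac{\beta q}2,\qquad
\Gamma\leq4\beta\ln q.
\end{align}

\emph{Proof of the claim.} The third inequality follows from Chebyshev's inequality. The fourth holds if $\|c^c-\beta e\|_\infty\leq2\sigma\ln q$, which fails with probability at most $4/q$.

The entries of $f$ and $g$ are independent, with variance $4\sigma^2$ and density $\theta\mapsto\frac1{4\sigma}(1+|\theta|/\sigma)\exp(-|\theta|/\sigma)$. This density is at most $1/(4\sigma)$ everywhere, and at least $1/(10\sigma)$ on $[-2\sigma,2\sigma]$. We have $\E\|2\eta Qg\|_2^2=16\eta^2\sigma^2q$. So, except with probability $32\eta^2$, at least half of the entries of $2\eta Qg$ lie in $[-\sigma,\sigma]$. Given such a $g$, the corresponding $\pi_j$ are independent, and each satisfies $|\pi_j|\leq\sigma\ln q/q$ with probability at least $\ln q/(5q)$. The second inequality then fails with probability at most $q^{-1/10}$.

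For the first inequality, note that the entries of $s$ are independent given $g$. Their means are $\bar s_j=\chi((2\eta Qg)_j)$, where $\chi(\theta):=-\E\sgn(f_1+\theta)$ is odd and $\frac1{2\sigma}$-Lipschitz. By Hoeffding's inequality, $\|Q(s-\bar s)\|_\infty\leq2\sqrt{\ln q}$ except with probability $2/q$. Each entry of $Q\bar s$ is an odd function of $g$, so it has mean zero. It is also a $2\eta$-Lipschitz function, in the Euclidean norm, of the standardized vector $(c_w-\beta e,c_{w'}-\beta e)/\sigma$. A $1$-Lipschitz function of independent standard Laplace variables deviates from its mean by more than $\theta$ with probability at most $C_0\exp(-\theta/C_0)$, where $C_0$ is an absolute constant \cite{BobLed1997}. Hence $\|Q\bar s\|_\infty\leq\sqrt{\ln q}$ except with probability $C_0q\exp(-(\ln q)^{3/2}/(2C_0))$, which tends to $0$. So $\eta\|Qs\|_\infty\leq3/\sqrt{\ln q}$, and the claim is proved. From now on we assume \eqref{events}.

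\emph{The tolerance cannot change the optimal support.} For any $b\in\iv{b}$, the equations $A^cx=b$ read
$$
u+u'=e+a,\qquad w=e+a'+\eta Q(u-u'),\qquad w'=2e+a''-w,
$$
where $\|a'\|_\infty,\|a''\|_\infty\leq\frac18$ and $\|a\|_2\leq\|Ha\|_\infty\leq\frac18$. On their solution set, $(c^c)^Tx$ equals $\frac12\pi^T(u-u')$ plus a constant. If we ignore the constraints $w,w'\geq0$, the unique minimizer has $u-u'=\diag(s)(e+a)$. At this point $\|w-e\|_\infty\leq\frac18+\frac12+\frac18$, so $w>0$ and $w'>0$. It is therefore the unique optimal solution for $(A^c,b,c^c)$. Its support consists of all of $w$ and $w'$, of the $u_j$ with $s_j=1$, and of the $u'_j$ with $s_j=-1$. Every robust optimal solution is optimal for $A^c$, $c^c$ and some $b\in\iv{b}$, so it has this support.

\emph{This support is not robust.} Let $j$ minimize $|\pi_j|$, and put
$$
d:=-s_j\,(e_j,\ -e_j,\ 2\eta Qe_j,\ -2\eta Qe_j).
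$$
Then $A^cd=0$, the vector $d$ is nonnegative off the support, and $(c^c)^Td=|\pi_j|\leq\sigma\ln q/q$. Its $w$-block has $\ell_1$-norm $2\eta\sqrt q$.

Suppose that all cost radii are at least $\rho:=\sigma q^{-3/2}\ln^2q$. Then $c:=c^c-\rho\sgn(d)$ lies in $\iv{c}$, and $c^Td\leq|\pi_j|-2\rho\eta\sqrt q<0$. This violates \eqref{opt} and proves (i).

Suppose that all matrix radii are at least $\alpha:=2\sigma q^{-5/2}\ln^2q/\beta$. Put $\nu:=2\alpha\eta\sqrt q$ and $\tilde d:=d-\nu(0,0,0,e)$. The vector $\tilde d$ is again nonnegative off the support, and $\|A^c\tilde d\|_\infty=\nu\leq\alpha\|\tilde d\|_1$. Thus the matrix
$$
A:=A^c-A^c\tilde d\,\sgn(\tilde d)^T/\|\tilde d\|_1
$$
lies in $\iv{A}$ and satisfies $A\tilde d=0$. But $(c^c)^T\tilde d\leq|\pi_j|-\nu\beta q/2<0$, which violates \eqref{opt}. Since $1/\beta\leq4\ln q/\Gamma$, this proves (ii).
\end{proof}

The instances have $m=3q$ equations, and decreasing the tolerance cannot create a robust solution. So without tolerance, the admissible cost radius can be as small as $O(\sigma m^{-3/2}\ln^2m)$. With any fixed tolerance, Theorem~\ref{thmMain} guarantees a radius of order $\sigma/(\ln\ln m)^2$.

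\subsection{Relative uncertainty in the costs}

Costs are often positive and known up to a percentage. For an exact matrix, we then obtain a statement that needs neither normalization nor boundedness of the feasible set.

\begin{theorem}\label{thmRel}
For every $\eps\in(0,\frac12]$ there is $\kappa>0$, depending on $\eps$ only, with the following property. Let $A\in\R^{m\times n}$ and $b\neq0$ be such that \eqref{lp} is feasible. Let $c>0$ be random, with $\ln c_1,\dots,\ln c_n$ independent and $\sigma$-smooth, where $\sigma\leq1$. Let $\hat x$ be an optimal basic solution, and let $\delta\in(0,\frac12]$. A randomized algorithm, which solves a number of linear programs polynomial in $m$, $1/\delta$ and $1/\eps$, sets some entries of $\hat x$ to zero. With probability at least $1-\eps$, the resulting vector $x^*$ satisfies $c^Tx^*\geq(1-\delta)c^T\hat x$ and solves
$$
\min\tilde c^Tx\st Ax=Ax^*,\ x\geq0
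$$
for every $\tilde c$ with
$$
|\tilde c-c|\leq\kappa\,\frac{\sigma\,\delta^{3/2}}{\ln^2(2m/\delta)}\;c.
$$
\end{theorem}

\begin{proof}
For $g>0$, let $v(g)>0$ be the optimal value of \eqref{lp} with costs $g$. Put $D:=\diag(c)$, $k:=m$, $\gamma:=\eps/11$, and
$$
z:=D\hat x/v(c),\qquad\cR:=\{e-D^{-1}A^Ty;\ y\in\R^m\}.
$$
Then $e^Tz=1$ and $|J|\leq k$. For $\|\xi\|_\infty\leq\sigma/2$, duality gives
$$
\Phi(\xi)=1+z^T\xi-v(c+D\xi)/v(c).
$$
This proves (H1). Since $v(c+D\xi)\geq(1-\sigma/2)v(c)$, it also gives $\Phi^*\leq\sigma$, and so (H2).

Let $\xi$ be as in (H3), independent of $c$. Put $X_j:=\ln c_j$, $\zeta_j:=\ln(1+\xi_j)$ and $G(X):=\ln v(\exp X_1,\dots,\exp X_n)$. The function $G$ is nondecreasing, and $G(X+\theta e)=G(X)+\theta$. From $|\xi_j|\leq\frac12$ we get $|\zeta_j|\leq2|\xi_j|\leq\sigma$ and $\zeta_j\geq\xi_j-\xi_j^2$. So Proposition~\ref{propNoise} applies with $a=10t^2/\sigma$. Using $1-u\leq-\ln u$, we obtain
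$$
\E\,\Phi(\xi)\leq\E\,G(X)-\E\,G(X+\zeta)\leq10t^2/\sigma.
$$

Run the pruning procedure, and let $x^*$ agree with $\hat x$ on $S$ and vanish elsewhere. By Proposition~\ref{propPrune}, with probability at least $1-\eps$ we have $c^Tx^*\geq(1-\delta)c^T\hat x$ and $S$ has margin $\mu$. Let $Ad=0$ and $d_j\geq0$ for $j\notin S$. Then $\psi(Dd)=c^Td$, and the margin gives $c^Td\geq\mu\,c^Td^-$. If $|\tilde c-c|\leq\rho c$ with $\rho:=\mu/4$, then
$$
\tilde c^Td\geq(1-\rho)c^Td^+-(1+\rho)c^Td^-=(1-\rho)c^Td-2\rho\,c^Td^-\geq0.
$$
It remains to note that $L/\ln(2m/\delta)$ is bounded in terms of $\eps$.
\end{proof}

In particular, $x^*$ is robust optimal for the exact matrix $A$, these cost intervals and $b^c=b$, as soon as $b_i^\Delta\geq\delta\,(c^T\hat x)\max_j|A_{ij}|/c_j$ for all $i$. This is a fraction $\delta$ of the largest amount of the $i$th commodity that the optimal budget can buy.

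\section{Applications}

We return to the two models considered in \cite{Hla2016}.

\subsection{Transportation problem}

Take a transportation problem, or any uncapacitated flow problem, on a known network with $m$ nodes. Let the unit costs be arbitrary positive numbers multiplied by independent log-Laplace noise of scale $\sigma\leq1$. By Theorem~\ref{thmRel}, with probability at least $1-\eps$ we can cancel shipments worth at most a fraction $\delta$ of the total cost, so that the remaining plan is optimal for its own supplies and demands under all relative cost errors of order $\sigma\delta^{3/2}/\ln^2(2m/\delta)$.

This guarantee concerns the total, and a few nodes may lose all their shipments. That cannot be avoided.

\begin{example}
Let each of $m$ unit demands be served by two routes of its own, so that the constraints are $x_i+x_i'=b_i$, with $b_i\in[0.9,1.1]$. Let the logarithms of the costs $c_i,c_i'$ be independent Laplace variables with mean zero and scale $\sigma<1$, and let the relative cost radius be $\rho\leq\sigma$. If $|\ln(c_i/c_i')|<2\rho$, then each of the two routes is strictly cheaper for some realization, and no robust optimal solution exists. This happens with probability at least $2\rho/(5\sigma)$, independently for each $i$. Hence existence with a fixed positive probability requires $\rho=O(\sigma/m)$. Here \eqref{tau} gives $\tau$ of order $1/m$. A nearly dimension-free bound must therefore measure the tolerance against the size of the whole solution, as Theorem~\ref{thmMain} does, and cannot measure it against the individual $b_i$.
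\end{example}

\subsection{Nutrition problem}

In a diet problem, the nutrient contents and the prices are both uncertain, which is the setting of Theorem~\ref{thmMain}. The number $\tau$ in \eqref{tau} compares the tolerance for each nutrient with the amount that the largest admissible portion of its richest food would supply. As long as $\tau$ stays bounded away from zero and the prices are independent and $\sigma$-smooth, the guaranteed price radius does not depend on the number of foods. It depends on the number of nutrients only through $\ln\ln m$. The diet found by the algorithm uses $O(\tau^{-2}\ln(2m/\eps))$ foods.

\section{Conclusion}

For normalized problems in the equality form with smooth random costs, we determined up to logarithmic factors how much uncertainty a tolerance in the right-hand side can absorb. In this range a robust optimal solution can be found by polynomially many linear programs, although checking robust optimality is co-NP-hard in general. Several questions remain. Can the term $\ln\ln m$ be removed from Theorem~\ref{thmMain}, and what is the right dependence on $m$ in Theorem~\ref{thmRel}? Do the same exponents hold when inequality constraints are present? How large can the radii be if the solution has to come with a short certificate?

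\end{document}
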